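\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sup}{\mathrm{Sup}[G,H)}
\newcommand{\Sub}{\mathrm{Sub}(G,H]}

\begin{document}
\title{Sharp bounds for the iterated Legendre transform with a barrier in two or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one dimension, a single application of Peskir's extension of the Legendre transform yields the least function between two gains functions $G\le H$ which is concave wherever it lies below $H$. Sexton proved this by convex analysis and used it to solve optimal stopping games. We study the same transform, built from affine functions, for continuous $G\le H$ on the unit ball of $\R^d$, $d\ge2$. One application suffices for every $G$ if and only if $H$ is concave. If $H$ is $C^2$ and not concave, no fixed number of iterations suffices for every $G$. After $n$ iterations the error is at most $80\gamma_H(n^{-1/2})$, where $\gamma_H(t)$ measures the failure of concavity of $H$ at scale $t$. In the worst case this bound is sharp, up to an absolute constant, in every dimension $d\ge2$. In particular, the worst error for $1$-Lipschitz gains functions is zero when $d=1$ and has exact order $n^{-1/2}$ when $d\ge2$.
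\end{abstract}

\noindent{\footnotesize Keywords: optimal stopping games, Legendre transform, locally concave functions.}

\noindent{\footnotesize Mathematics Subject Classification (2020): 26B25, 60G40, 91A15, 91G20.}

\section{Introduction}

An optimal stopping problem for a one dimensional diffusion can be solved by drawing straight lines. After a change of scale its value function is the least concave majorant of the gains function (see \cite{DY} and \cite{DK}), which is the concave biconjugate. The description of a concave majorant by affine functions is valid in any dimension. We ask whether the same is true of its counterpart for games.

In an optimal stopping game \cite{Dynkin}, one player chooses $\tau$ to maximise, and the other chooses $\sigma$ to minimise,
\[
R_x(\tau,\sigma)=E_x\left[G(X_\tau)\mathbb{I}_{[\tau\le\sigma]}+H(X_\sigma)\mathbb{I}_{[\tau>\sigma]}\right],
\]
where $G\le H$. Values and saddle points are studied in \cite{EV} and \cite{EP}, and applications to game options in \cite{Kifer} and \cite{Ky}. The semiharmonic characterisation of \cite{Peskir2} describes the value through two dual problems. For one dimensional diffusions, Peskir \cite{Peskir} solved these with an extension of the Legendre transform, in which a line need only dominate $G$ until it meets the barrier $H$. Sexton \cite{Sexton} showed that convex analysis alone gives both the solution of the dual problems and the equality of the concave and convex versions of the transform.

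These statements of convex analysis make sense in $\R^d$, where one case is known. Dolinsky \cite{Dol} considers a convex Lipschitz function $G$ on the positive orthant, with $H=G+\delta$ for a constant $\delta>0$. He shows that the least function between $G$ and $H$ which is locally concave below $H$ is the price of a game option under transaction costs, and that it is attained by a buy-and-hold hedge. In our terms, one transform suffices for such pairs. For optimal stopping of a fixed diffusion in $\R^d$, Moriarty \cite{Mor} iterates an envelope of harmonic functions, each envelope serving as the ceiling for the next, and proves a qualitative convergence theorem. We use the same principle of iteration with affine functions. Minimal locally concave functions on a prescribed non-convex domain are studied in the theory of Bellman functions, see \cite{SZ} and \cite{ISVZ}.

We show that the one dimensional theorem fails for $d\ge2$ as soon as the barrier is not concave, and we find the exact worst-case rate at which iteration repairs it. Equivalently, we find how the cost of a model-free hedge of a game option depends on the number of trades allowed. Our results concern affine functions, which are harmonic for every martingale. We make no claim about transforms which use all the harmonic functions of one particular diffusion. The next section gives the definitions and outlines the results.

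\section{The dual problems in several dimensions}

Let $\Omega$ be the closed Euclidean unit ball of $\R^d$ and let $G\le H$ be continuous on $\Omega$. A function is locally concave on a relatively open subset of $\Omega$ if it is concave on every segment in that subset. Following \cite{Sexton}, put
\begin{align*}
\Sup&=\{U\in C(\Omega)\mid G\le U\le H,\ U\text{ locally concave on }\{U<H\}\},\\
\Sub&=\{U\in C(\Omega)\mid G\le U\le H,\ U\text{ locally convex on }\{U>G\}\},
\end{align*}
and consider the dual problems
\[
\hat V=\inf_{U\in\Sup}U,\qquad \check V=\sup_{U\in\Sub}U .
\]

\begin{definition}
Let $B\ge G$ be continuous. An affine function $\ell$ is \emph{$B$-admissible at $x$} if $\ell\ge G$ on the path component of $x$ in $\{y\in\Omega\mid\ell(y)<B(y)\}$. This component is empty when $\ell(x)\ge B(x)$. The concave biconjugate of $G$ with barrier $B$ is
\[
(G)^{**}_B(x)=\inf\{\ell(x)\mid \ell\text{ is $B$-admissible at }x\}.
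\]
The convex biconjugate of $H$ with barrier $G$ is $(H)^G_{**}=-(-H)^{**}_{-G}$.
\end{definition}

Clearly $G\le(G)^{**}_B\le B$. For $d=1$ this is the transform of \cite{Peskir}, written as a smallest spike variation as in \cite{Sexton} Section 4. When $G=H$ at the endpoints, the one dimensional results read
\begin{equation}\label{oned}
(G)^{**}_H=\hat V=\check V=(H)^G_{**}.
\end{equation}
Define the iterates
\[
V_0=H,\qquad V_{n+1}=(G)^{**}_{V_n}.
\]

\begin{remark}\label{hedge}
The iterates are hedging prices. Suppose that $d$ prices may follow any continuous path in $\Omega$ from $x$, with no interest and no costs. A seller holds at most $n$ successive self-financing portfolios and may cancel the option, all decisions being non-anticipating. On every path her wealth must be at least $G$ until she cancels, and at least $H$ when she does. The infimum of the sufficient initial capitals is $V_n(x)$.

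For $n=0$ she cancels at once. For $n\ge1$, capital $w>V_n(x)$ allows her to choose a $V_{n-1}$-admissible $\ell$ with $ell_0:=\ell(x)<w$ and to hold $\nabla\ell$ until $\ell\ge V_{n-1}$. She then continues by induction. If $w<V_n(x)$, her wealth under the first portfolio is an inadmissible affine function. Some path therefore keeps it below $V_{n-1}$ and takes it below $G$. On that path she must act while her wealth is below $V_{n-1}$, and she fails by induction.
\end{remark}

Measure the failure of concavity of $H$ by
\[
\gamma_H(t)=\sup\{(1-\lambda)H(x)+\lambda H(y)-H((1-\lambda)x+\lambda y)\},
\]
where the supremum is over $\lambda\in[0,1]$ and $x,y\in\Omega$ with $|x-y|\le t$. In Section \ref{upper}, Theorem \ref{thm upper} shows that
\begin{equation}\label{main}
0\le V_n-\hat V\le 80\,\gamma_H(n^{-1/2})
\end{equation}
in every dimension, with no regularity of $G$ beyond continuity.

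Section \ref{fixed} fixes the barrier and examines, for $d\ge2$, the worst error
\[
E_n(H)=\sup_{G\in C(\Omega),\ G\le H}\|V_n-\hat V\|_\infty .
\]
Theorem \ref{thm one} shows that $E_1(H)=0$ exactly when $H$ is concave. Theorem \ref{thm smooth} shows that $E_n(H)\ge c_Hn^{-2}$ for every $C^2$ barrier which is not concave.

The main lower bound is Theorem \ref{thm lower} in Section \ref{sharp}. It shows that for $d\ge2$ the order of (\ref{main}) cannot be improved, even for smooth gains functions which agree near $\partial\Omega$. In the examples $\hat V=\check V$ everywhere, and this function is the value of the Brownian stopping game, which has a Nash equilibrium. So the semiharmonic characterisation holds in these examples, while its representation by the transform fails.

\section{Iterating the extended Legendre transform}\label{upper}

We first check that the iterates are well defined and lie above $\hat V$.

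\begin{lemma}\label{glue}
Let $f\le g$ be continuous on a convex set. If $g$ is concave and $f$ is locally concave on $\{f<g\}$, then $f$ is concave.
\end{lemma}

\begin{proof}
Restrict to a segment and subtract an affine function so that $f$ vanishes at its ends. Suppose that $\min f<0$ and let $t$ be the last minimiser. As $g$ is concave and non-negative at the ends, $f(t)<0\le g(t)$. Hence $f$ is concave near $t$. It has a minimum at $t$, so it is constant near $t$, contrary to the choice of $t$.
\end{proof}

\begin{lemma}\label{class}
If $B\in\Sup$ then $(G)^{**}_B\in\Sup$. Consequently each $V_n$ is continuous and $H\ge V_1\ge V_2\ge\dots\ge\hat V$.
\end{lemma}

\begin{proof}
Write $T=(G)^{**}_B$. Given an affine $\ell$ and a component $D$ of $\{\ell<B\}$ on which $\ell\ge G$, call the function equal to $\ell$ on $D$ and to $B$ elsewhere a cap. Caps are continuous, since $\ell=B$ on the relative boundary of $D$. The function $T$ is the infimum of $B$ and all caps, so it is upper semicontinuous.

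Let $x_k\to x$. For large $k$ there are affine maps $A_k:\Omega\to\Omega$ with $A_kx=x_k$ which tend uniformly to the identity. If $|x|<1$, take $A_ky=x_k+(1-t_k)(y-x)$ with $t_k=|x_k-x|/(1-|x|)$. If $|x|=1$, take $|x_k|$ times a small rotation. Let $\varepsilon_k$ be the larger of $\|G\circ A_k-G\|_\infty$ and $\|B\circ A_k-B\|_\infty$. The map $A_k$ sends paths from $x$ in $\{\ell\circ A_k+\varepsilon_k<B\}$ to paths from $x_k$ in $\{\ell<B\}$. So if $\ell$ is $B$-admissible at $x_k$, then $\ell\circ A_k+\varepsilon_k$ is $B$-admissible at $x$. Thus $T(x)\le T(x_k)+\varepsilon_k$, and $T$ is continuous.

If $T(x)<B(x)$, some cap equals an affine function $\ell_0<B$ on a convex neighbourhood $N$ of $x$ in $\Omega$. For any cap $c$, the function $\min(c,\ell_0)$ is locally affine on $N\cap\{c<\ell_0\}$, so it is concave on $N$ by Lemma \ref{glue}. Taking the infimum shows that $T$ is concave on $N$. If $T(x)=B(x)<H(x)$, then $B$ is concave near $x$, and Lemma \ref{glue} applied to $T\le B$ shows that $T$ is too.
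\end{proof}

A tangent plane to a function in $\Sup$ need not dominate it everywhere. It does so at the points which can be reached along a segment without meeting the barrier.

\begin{lemma}\label{visible}
Let $U\in\Sup$ and let $x$ be an interior point of $\Omega$ with $U(x)<H(x)$. Let $m$ be affine, with $m(x)=U(x)$ and $m\ge U$ near $x$. If $m<H$ on the segment $[x,y]$, then $U(y)\le m(y)$. In particular, this holds if $|x-y|\le r$ and $m+\gamma_H(r)<H$ at both $x$ and $y$.
\end{lemma}

\begin{proof}
Along the segment, $U$ is concave, and hence at most $m$, up to and including the first point where $U=H$. As $m<H$, there is no such point. The last statement follows from the definition of $\gamma_H$.
\end{proof}

When $d=1$ the components of $\{m<H\}$ are intervals. Lemma \ref{visible} then says that $m$ is $H$-admissible at $x$, which recovers the known identity $V_1=\hat V$. In higher dimensions a path can go around the barrier. To confine it we add a small multiple of a concave quadratic to $U$. Counting steps by the increase of $|x|^2$ is a classical device, used for example in the games of \cite{KS}.

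\begin{theorem}\label{thm upper}
For all $d\ge1$, $n\ge1$ and continuous $G\le H$ on $\Omega$,
\[
0\le V_n-\hat V\le80\,\gamma_H(n^{-1/2}).
\]
\end{theorem}

\begin{proof}
Write $\gamma=\gamma_H$. We first show that $\gamma(kr)\le(1+k^2)\gamma(r)$ for integers $k\ge1$. Divide a segment of length at most $kr$ into $2k$ equal parts. Let $f_0,\dots,f_{2k}$ be the values of $H$ minus its chord at the division points. Then $f_0=f_{2k}=0$ and $f_{i-1}+f_{i+1}-2f_i\le2\gamma(r)$. The sequence $f_i+i(2k-i)\gamma(r)$ is therefore concave, so $f_i\ge-k^2\gamma(r)$. Between division points we lose at most a further $\gamma(r)$, as required.

Fix $\Lambda>5n\gamma(n^{-1/2})$. Taking $r=n^{-1/2}$ and $k=\lceil t/r\rceil$ gives
\begin{equation}\label{doubling}
\gamma(t)\le\Lambda t^2\qquad\text{for }t\ge n^{-1/2}.
\end{equation}
Let $U\in\Sup$ and $q(y)=2-|y|^2$, so that $1\le q\le2$. We claim that
\begin{equation}\label{claim}
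V_k\le U+a_kq,\qquad a_k=\frac{8\Lambda}{k+1},\qquad 1\le k\le n .
\end{equation}
By continuity, and because $V_k\le H$, it suffices to consider interior points $x$ at which the right hand side is less than $H(x)$. At such a point choose $m$ as in Lemma \ref{visible}.

For $k=1$ put $\ell=m+a_1$, and note that $a_1\ge\gamma(2)$. By Lemma \ref{visible}, $\ell\ge m\ge U\ge G$ on $\{\ell<H\}$. Hence $V_1(x)\le\ell(x)\le U(x)+a_1q(x)$.

Assume (\ref{claim}) for some $k<n$, and take $x$ and $m$ as above for the index $k+1$. Put
\[
a=a_k,\qquad \eta=a_k-a_{k+1}=\frac a{k+2},\qquad r^2=\frac2{k+2}\ge\frac1n .
\]
Then $ar^2=2\eta$, and by (\ref{doubling})
\[
a-2\eta=\frac{8\Lambda k}{(k+1)(k+2)}\ge\Lambda r^2\ge\gamma(r).
\]
The function
\[
\ell(y)=m(y)+a\left(q(y)+|y-x|^2\right)-\eta q(x)
\]
is affine. It satisfies $\ell\ge m+\gamma(r)$ on $\Omega$ and $\ell(x)=U(x)+a_{k+1}q(x)<H(x)$.

Suppose that $|y-x|\le r$ and $\ell(y)<V_k(y)$. As $V_k\le H$, Lemma \ref{visible} gives $m(y)\ge U(y)$. Therefore $\ell(y)\ge G(y)$, and
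\[
V_k(y)>\ell(y)\ge U(y)+aq(y)+a|y-x|^2-2\eta\ge V_k(y)+a\left(|y-x|^2-r^2\right),
\]
so that $|y-x|<r$. A path from $x$ in $\{\ell<V_k\}$ thus never reaches distance $r$ from $x$, and $\ell\ge G$ along it. Hence $\ell$ is $V_k$-admissible at $x$, which proves (\ref{claim}) for $k+1$.

We obtain $V_n\le U+16\Lambda/(n+1)$. Take the infimum over $U$ and $\Lambda$.
\end{proof}

\begin{corollary}\label{cor rates}
For continuous $G\le H$, the iterates converge uniformly to $\hat V$. The error is at most $40Ln^{-1/2}$ if $H$ is $L$-Lipschitz. It is at most $10\kappa/n$ if $\kappa\ge0$ and $H-\kappa|x|^2/2$ is concave.
\end{corollary}

\begin{proof}
In the three cases $\gamma_H(0+)=0$, $\gamma_H(t)\le Lt/2$ and $\gamma_H(t)\le\kappa t^2/8$.
\end{proof}

\section{Lower bounds for a fixed barrier}\label{fixed}

From now on $d\ge2$ and points are written $P=(x,y,z)$, with $x,y\in\R$ and $z\in\R^{d-2}$. The difference $V_n-\hat V$ is unchanged when the same affine function is added to $G$ and $H$. We may also make an affine change of coordinates, after which $\Omega$ is an ellipsoid. In both proofs of this section $G$ will be locally concave on $\{G<H\}$, so that $\hat V=G$.

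\begin{theorem}\label{thm one}
Let $d\ge2$ and let $H$ be continuous on $\Omega$. Then $(G)^{**}_H=\hat V$ for every continuous $G\le H$ if and only if $H$ is concave.
\end{theorem}

\begin{proof}
If $H$ is concave then $\gamma_H=0$, and Theorem \ref{thm upper} applies. Otherwise we may arrange that
\[
H(P_-)>0,\qquad H(P_+)>0,\qquad H(0)<0,
\]
for interior points $P_\pm$ on the positive and negative $x$-axis. Choose $e>0$ so that the segments from $P_\pm$ to $P_\pm-(0,e,0)$ lie in $\Omega\cap\{H>0\}$. Choose $M>0$ with $-Me<\min H$ and put $\ell_0=My$. These two segments, together with the segment joining their lower ends, form a path $\Pi$ from $P_-$ to $P_+$ in $\{\ell_0<H\}$.

Choose $\rho>0$ so that the disc $\Delta=\{x=0,\ y^2+|z|^2\le\rho^2\}$ lies in $\Omega\cap\{\ell_0>H\}$. Put $\psi=\rho^2-y^2-|z|^2$ and
\[
G=\begin{cases}\min(H,\ \ell_0+\psi,\ \ell_0)&\text{for }x\le0,\\ \min(H,\ \ell_0+\psi)&\text{for }x\ge0.\end{cases}
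\]
Near a point of $\Delta$ both expressions equal $H$. Near any other point of $\{x=0\}$ they agree because $\psi<0$. So $G$ is locally the minimum of $H$ and a concave function, and $\hat V=G$. Moreover $G(P_+)>\ell_0(P_+)$, and there are a ball $N$ centred at $P_-$ and a constant $c>0$ with $G=\ell_0<H-c$ on $N$.

Suppose that $\ell_k$ is $H$-admissible at $P_-$ and $\ell_k(P_-)\to G(P_-)$. For large $k$ the convex set $N\cap\{\ell_k<\ell_0+c\}$ contains $P_-$ and lies in $\{\ell_k<H\}$. Thus $\ell_k\ge\ell_0$ on this set, and hence on all of $N$. The affine functions $\ell_k-\ell_0$ are non-negative on $N$ and tend to zero at its centre, so they tend to zero uniformly on $\Omega$. For large $k$ we then have $\Pi\subset\{\ell_k<H\}$ and $\ell_k(P_+)<G(P_+)$, which contradicts admissibility. Therefore $(G)^{**}_H(P_-)>\hat V(P_-)$.
\end{proof}

When the barrier is curved, the supporting plane can be made to turn continually as a path goes around it. The function $u$ in the next proof is affine along the tangents to a convex curve. Such functions are standard in the theory of Bellman functions, see \cite{ISVZ}.

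\begin{theorem}\label{thm smooth}
Let $d\ge2$ and let $H$ be continuous on $\Omega$. Suppose that the restriction of $H$ to some closed segment in the interior of $\Omega$ is $C^2$ with positive second derivative. Then there is $c_H>0$ such that $E_n(H)\ge c_Hn^{-2}$ for all $n\ge1$.
\end{theorem}

\begin{proof}
\emph{Step 1: a planar model.} Take the segment to be $[0,4]$ on the $x$-axis, and put $H_0(x)=H(x,0,0)$. Choose $Y$ with $Y''=H_0''/(1+x/16)$ and put $w=H_0-Y$. Then $w''=xY''/16$ and $\kappa:=\min Y''>0$. For $(x,y)\in[0,4]\times\R$ define
\begin{gather*}
O_t(x,y)=w(t)+w'(t)(x-t)+\frac t{16}\left(y-Y(t)-Y'(t)(x-t)\right),\\
u(x,y)=\min_{x\le t\le4}O_t(x,y).
\end{gather*}
The function $u$ is continuous. We have $16\,\partial_tO_t=y-Y(t)-Y'(t)(x-t)$, which equals $y-Y(x)$ at $t=x$ and is strictly increasing for $t\ge x$. This gives the following properties.
\begin{enumerate}
\item[(a)] If $y\ge Y(x)$ then $u=O_x\ge w(x)\ge H_0(x)-y$. If $y\le Y(x)$ then $u\le O_x\le w(x)\le H_0(x)-y$.
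\item[(b)] The function $u$ is locally concave on $\{y<Y(x),\ x<4\}$. Indeed, near such a point the minimum may be taken over a fixed interval $[t_1,4]$ with $t_1>x$.
\item[(c)] For $s>0$ we have $u(x,y)-s/4\le u(x,y-s)\le u(x,y)$, since $0\le\partial_yO_t\le1/4$.
\item[(d)] At the point $P(t,r)=(t-r,\,Y(t)-rY'(t))$, where $2\le t\le3$ and $0\le r\le1$, the minimum is attained at $t$ and $u=w(t)-rw'(t)$.
\end{enumerate}
Let $\Gamma$ be the set of the points $P(t,r)$, placed in the plane $z=0$. By convexity of $Y$ it lies in $\{y\le Y(x)\}$.

\emph{Step 2: the gains function.} Fix $n$ and put
\[
c_1=\frac{\kappa}{4096},\qquad \lambda=\frac1{3n},\qquad \theta=\frac{c_1\lambda^2}{12}.
\]
Let $K$ be the convex hull of $\Gamma$ and $K'$ its closed $\frac12$-neighbourhood in $\R^d$. Replace $H$ by $H(x,\varepsilon y,\varepsilon z)-y+4\theta$, which does not alter $E_n(H)$. For small $\varepsilon>0$ the new domain contains $K'$ in its interior, and
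\[
|H-(H_0(x)-y+4\theta)|\le\theta\qquad\text{on }K'.
\]
Put $v=u(x,y-4\theta)+\theta$ on $K'$. Where $v<H$ we have $u(x,y-4\theta)<H_0(x)-(y-4\theta)$, so $v$ is locally concave there by (a) and (b).

Let $\psi=\max_Kv-M\,\mathrm{dist}(\cdot,K)$, with $M>0$ so large that $\psi<v$ on $\partial K'$. Define $G=\min(H,\psi,v)$ on $K'$ and $G=\min(H,\psi)$ elsewhere. Then $G$ is continuous. Near a point where $G<H$, either $G=\psi$, or $v<H$ and $G=\min(\psi,v)$. As $\psi$ is concave, $\hat V=G$. By (a) and (c),
\begin{equation}\label{onGamma}
u\le G\le u+\theta\quad\text{and}\quad H\ge u+3\theta\qquad\text{on }\Gamma .
\end{equation}

\emph{Step 3: the iterates.} Put $\beta_k(t)=3\theta(3-t-k\lambda)^+$. We claim that for all $k\ge0$
\begin{equation}\label{bonus}
V_k(P(t,r))\ge u(P(t,r))+(1-r)\beta_k(t).
\end{equation}
At $P(2,0)$ this gives $V_n-\hat V\ge2\theta-\theta=c_1/(108n^2)$, which proves the theorem.

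For $k=0$ the claim follows from (\ref{onGamma}). Suppose that it holds for $k$ and fails for $k+1$ at $P(t_0,r_0)$. Then some $\ell$, which is $V_k$-admissible at this point, satisfies $\ell<u+(1-r_0)\beta_{k+1}(t_0)$ there. Since $\beta_{k+1}\le\beta_k$, the point lies in a component $D$ of $\{\ell<V_k\}$, and $\ell\ge u$ on $D\cap\Gamma$. Put
\[
\phi(t)=\ell(P(t,0))-w(t),\qquad \Psi=\phi-\phi',\qquad F(t,r)=(1-r)(\phi-\beta_k)(t)+r\Psi(t).
\]
By (d), $\ell-u=(1-r)\phi(t)+r\Psi(t)$ at $P(t,r)$. So $F(t,r)<0$ implies that $\ell<V_k$ at $P(t,r)$. It follows that
\begin{equation}\label{slide}
P(t,r)\in D\ \text{ and }\ F(t,r)<0\quad\Longrightarrow\quad\Psi(t)\ge0 .
\end{equation}
Otherwise $F(t,\cdot)<0$ on $[r,1]$, and $P(t,1)$ would be a point of $D$ with $\ell<u$.

By (\ref{slide}), $\Psi(t_0)\ge0$, and the choice of $\ell$ then forces $\phi(t_0)<\beta_{k+1}(t_0)$. Hence $F(t_0,\cdot)<0$ on $[0,r_0]$, so $P(t_0,0)\in D$ and $\phi(t_0)\ge0$. In particular $\beta_{k+1}(t_0)>0$, and therefore
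\[
\phi(t_0)<\beta_k(t_0)-3\theta\lambda .
\]
Now increase $t$ from $t_0$. As long as $\phi<\beta_k$, the point $P(t,0)$ stays in $D$. Thus $0\le\phi\le3\theta$, and $\phi'\le\phi$ by (\ref{slide}). Since $\beta_k(3)=0$, there is a first $t_1\in(t_0,3]$ with $\phi(t_1)=\beta_k(t_1)$. Writing $L=t_1-t_0$, we find
\begin{equation}\label{balance}
3\theta(\lambda-L)<\phi(t_1)-\phi(t_0)=\int_{t_0}^{t_1}\left(2(\phi')^+-|\phi'|\right)\le6\theta L-\int_{t_0}^{t_1}|\phi'| .
\end{equation}
If $b$ is the coefficient of $y$ in $\ell$, then $\phi''(t)=(b-t/16)Y''(t)$. One of the two outer quarters of $[t_0,t_1]$ is at distance at least $L/4$ from $16b$. On that quarter $\phi''$ has constant sign and $|\phi''|\ge\kappa L/64$. Consequently
\[
\int_{t_0}^{t_1}|\phi'|\ge\frac{\kappa L}{64}\cdot\frac{(L/4)^2}{4}=c_1L^3 .
\]
Inserting this in (\ref{balance}) and maximising over $L$ gives
\[
3\theta\lambda<9\theta L-c_1L^3\le6\theta\sqrt{3\theta/c_1}=3\theta\lambda .
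\]
This contradiction proves (\ref{bonus}).
\end{proof}

\begin{corollary}
Let $d\ge2$ and $H\in C^2(\Omega)$. Either $H$ is concave and $E_1(H)=0$, or there are constants $c_H,C_H>0$ such that $c_Hn^{-2}\le E_n(H)\le C_Hn^{-1}$ for all $n\ge1$.
\end{corollary}

\begin{proof}
If $H$ is not concave, its Hessian has a positive eigenvalue at some interior point. Apply Theorem \ref{thm smooth} and Corollary \ref{cor rates}.
\end{proof}

\begin{remark}
The function $G$ in Theorem \ref{thm smooth} depends on $n$. We do not determine the exact order of $E_n(H)$ for an individual smooth barrier such as $H(P)=|P|^2$.
\end{remark}

\section{A sharp lower bound in optimal stopping games}\label{sharp}

We now show that Theorem \ref{thm upper} has the right order. The gains function is a saddle with a small periodic correction, of the kind used in homogenisation. The correction makes it concave near a pattern of segments resembling the joints of a brick wall, and $H$ exceeds $G$ only where $G$ is concave. A path can zigzag along the joints in the direction in which the saddle rises. We show that each transform can reduce the resulting lower bound only by a multiple of the squared size of a brick.

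\begin{proposition}\label{wall}
There is an absolute constant $C$ with the following property. For all $d\ge2$ and $n\ge1$ there are $C^\infty$ functions $G\le H\le G+1$ on $\Omega$, equal near $\partial\Omega$, such that:
\begin{enumerate}
\item[(i)] the $j$th derivatives of $G$ and $H$ have operator norm at most $Cn^{j/2}$ for $j=0,1,2$;
\item[(ii)] $\hat V=\check V=(H)^G_{**}=G$ on $\Omega$;
\item[(iii)] the game for Brownian motion, with stopping times bounded by the hitting time of $\partial\Omega$, has value $G$ and a Nash equilibrium;
\item[(iv)] $V_n(0)\ge\hat V(0)+\frac18$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $N=\lceil9\sqrt n\rceil$, $h=1/(2N)$ and $\rho=h/\pi$. Let $Q=[-\frac12,\frac12]^2$, placed in the plane $z=0$. Let $\Gamma\subset Q$ consist of the horizontal segments $[-\frac12,\frac12]\times\{jh\}$ with $|j|\le N$, and the vertical segments
\[
\{ih\}\times[jh,(j+1)h],\qquad |i|\le N,\quad -N\le j<N,\quad i+j\text{ even}.
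\]
Define
\[
G(x,y,z)=y^2-36x^2+\rho^2\left(\cos\frac{2y}\rho+8\cos\frac x\rho\,\sin\frac y\rho\right).
\]
Then $|G-(y^2-36x^2)|\le9\rho^2\le h^2$, and
\[
G_{xx}\le-64,\qquad|G_{xy}|\le8,\qquad G_{yy}=2-4\cos\frac{2y}\rho-8\cos\frac x\rho\,\sin\frac y\rho .
\]
So the Hessian of $G$ is negative semidefinite wherever $G_{yy}\le-1$. On the horizontal segments $G_{yy}=-2$. On the vertical segments $\cos(x/\rho)\sin(y/\rho)=s$, where $s=|\sin(y/\rho)|$, so that $G_{yy}=-2+8s^2-8s\le-2$.

Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Fix a smooth $\zeta:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac34]$ and to $0$ on $[\frac78,\infty)$. Put
\[
H(P)=G(P)+\chi(G_{yy}(P))\,\zeta(|P|).
\]
Then $H=G+1$ on $\Gamma$, and $G$ is locally concave on $\{G<H\}$. Property (i) holds because $1/\rho\le20\pi\sqrt n$.

For (ii), note that $G\in\Sup$, so $\hat V=G$. Let $U\in\Sub$. On any chord of $\Omega$, the non-negative continuous function $U-G$ vanishes at the ends and is convex on each interval where it is positive. It is therefore zero, and $\check V=G$. Lemma \ref{class} applied to the pair $(-H,-G)$ gives $G\le(H)^G_{**}\le\check V$.

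For (iii), let $\sigma^*$ be the first entry time to $\{G=H\}$. By It\^o's formula $G(X_{t\wedge\sigma^*})$ is a bounded supermartingale. Hence for all $\tau$ and $\sigma$,
\[
R_P(\tau,\sigma^*)=E_P[G(X_{\tau\wedge\sigma^*})]\le G(P)=R_P(0,\sigma),
\]
and $(0,\sigma^*)$ is a saddle point.

For (iv), put $W=\frac14-37x^2$. Then $H\ge W$ on $\Gamma$. On all four sides of $Q$ we have $y^2-36x^2\ge W$, and so $G\ge W-h^2$ there. We claim that for every affine $\ell$ and every $P\in\Gamma$ there is a path in $\Gamma$, from $P$ to a side of $Q$, along which
\begin{equation}\label{path}
\ell-W\le(\ell-W)(P)+37h^2 .
\end{equation}

On $Q$ we can write $\ell-W=f(x)+by$, where $f$ is a quadratic with leading coefficient $37$. Fix a vertical direction in which $by$ does not increase. If $P$ is not on a horizontal segment, move in this direction until one is reached. Next move horizontally to the minimiser $x^*$ of $f$ on $[-\frac12,\frac12]$. So far $\ell-W$ has not increased, and if $|x^*|=\frac12$ we are done. Otherwise $f(x)=f(x^*)+37(x-x^*)^2$. Choose $i$ with $ih\le x^*<(i+1)h$. Any two adjacent horizontal segments are joined either at $x=ih$ or at $x=(i+1)h$. We can therefore travel in the chosen vertical direction to a side of $Q$ while keeping $|x-x^*|\le h$. This proves (\ref{path}).

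It follows by induction that
\[
V_k\ge W-(37k+1)h^2\qquad\text{on }\Gamma .
\]
This is clear for $k=0$. Assume it for $k$, and let $\ell(P)<W(P)-(37(k+1)+1)h^2$ at some $P\in\Gamma$. Along the path of (\ref{path}) we have $\ell<W-(37k+1)h^2\le V_k$, and at its end $\ell<W-h^2\le G$. So $\ell$ is not $V_k$-admissible at $P$, which gives the bound for $k+1$.

Finally, $0\in\Gamma$, $G(0)\le h^2$ and $h^2\le1/(324n)$. Hence
\[
V_n(0)-\hat V(0)\ge\frac14-(37n+2)h^2\ge\frac14-\frac{39}{324}>\frac18 .\qedhere
\]
\end{proof}

Call $\omega:(0,\infty)\to(0,\infty)$ a \emph{modulus} if it is non-decreasing, $\omega(0+)=0$, and $\omega(t)/t^2$ is non-increasing. Examples are $\omega(t)=t^\alpha$ with $0<\alpha\le2$. The last condition is natural here, since by the proof of Theorem \ref{thm upper} every $\gamma_H$ satisfies it up to a factor of $5$.

\begin{theorem}\label{thm lower}
There is an absolute constant $c>0$ such that, for every modulus $\omega$, every $d\ge2$ and every $n\ge1$,
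\[
c\,\omega(n^{-1/2})\le\sup\|V_n-\hat V\|_\infty\le80\,\omega(n^{-1/2}),
\]
where the supremum is over continuous $G\le H$ on $\Omega$ with $\gamma_H\le\omega$. The lower bound is achieved by a smooth pair, depending on $n$, which agrees near $\partial\Omega$ and has properties (ii) and (iii) of Proposition \ref{wall}. For $\omega(t)=t$ both functions of this pair are $1$-Lipschitz.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm upper}. By (i), the pair of Proposition \ref{wall} satisfies $\gamma_H(t)\le2C\min(1,nt^2)$. Multiply both functions by $\omega(n^{-1/2})/(2C)$. The definition of a modulus gives
\[
\omega(n^{-1/2})\min(1,nt^2)\le\omega(t),
\]
so the new pair has $\gamma_H\le\omega$. Its error at the origin is at least $\omega(n^{-1/2})/(16C)$. The Lipschitz statement follows from (i).
\end{proof}

For these pairs $(G)^{**}_H(0)\ge V_n(0)>(H)^G_{**}(0)$. Thus the duality between the two transforms in (\ref{oned}) fails, although $\hat V=\check V$. With a third coordinate available, the examples for different $n$ can be combined into one.

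\begin{corollary}
There is an absolute constant $c>0$ such that, for every $d\ge3$ and every modulus $\omega$, a single continuous pair $G\le H$ with $\gamma_H\le\omega$ satisfies $\|V_n-\hat V\|_\infty\ge c\,\omega(n^{-1/2})$ for all $n\ge1$.
\end{corollary}

\begin{proof}
For $j\ge0$ let $(G_j,H_j)$ be the pair constructed in Proposition \ref{wall} for $n=4^j$. Put $s_j=2^{-j-2}$, and let $s$ denote the third coordinate. Choose smooth $\xi,\tilde\xi\ge0$ supported in $(\frac34,\frac54)$, with $\tilde\xi(1)=1$ and $\xi=1$ near the support of $\tilde\xi$. Define
\[
G=\sum_j\omega(2^{-j})\,\xi(s/s_j)\,G_j,\qquad H=G+\sum_j\omega(2^{-j})\,\tilde\xi(s/s_j)\,(H_j-G_j).
\]
Terms with different $j$ have disjoint supports and tend uniformly to zero, so $G$ and $H$ are continuous. The function $G$ is locally concave on $\{G<H\}$, so $\hat V=G$.

The $j$th term of $H$ has size $O(\omega(2^{-j}))$ and Hessian $O(4^j\omega(2^{-j}))$. The three points in the definition of $\gamma_H$ meet at most three terms. As in the previous proof, $\gamma_H\le C'\omega$ for an absolute constant $C'$.

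The proof of (iv) used only the values of the gains functions on $\Gamma$. It applies to the copy of $\Gamma$ at height $s=s_j$, which lies in $\{|P|\le\frac34\}$. Hence $\|V_{4^j}-\hat V\|_\infty\ge\omega(2^{-j})/8$. If $4^{j-1}<n\le4^j$, then $V_n\ge V_{4^j}$ and $\omega(2^{-j})\ge\omega(n^{-1/2})/4$. Dividing the pair by $C'$ completes the proof.
\end{proof}

Our last example has a constant cancellation penalty, as do the options in \cite{Ky}, \cite{Dol} and \cite{Sexton}.

\begin{example}[Israeli-$\delta$ options on two assets]
Let $G$ be $1$-Lipschitz on the unit disc and let $H=G+\delta$. By Remark \ref{hedge} and Corollary \ref{cor rates}, $\hat V$ is the infimal cost of a hedge using a bounded number of portfolios. With $n\ge(640/\delta)^2$ portfolios the cost is within $\delta/16$ of $\hat V$.

This order is necessary. Let $\delta\le1/C$ and $n=\lfloor(C\delta)^{-2}\rfloor$, and let $(G_*,H_*)$ be the pair constructed in Proposition \ref{wall}. Put $H=\delta H_*$ and $G=H-\delta$, which are $1$-Lipschitz. Then $\delta G_*\in\Sup$, and $G=\delta G_*$ on $\Gamma$. So $\hat V(0)=G(0)$, while the proof of (iv) gives
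\[
V_n(0)\ge\hat V(0)+\delta/8 .
\]
One portfolio is enough for a single asset, and by \cite{Dol} it is enough for convex pay-offs on the orthant. For general $1$-Lipschitz pay-offs on the disc, hedging to within a sixteenth of the penalty takes on the order of $\delta^{-2}$ portfolios in the worst case.
\end{example}

\end{document}
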